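# Adam on the Birkhoff Polytope

Claude

*Autonomous unpublished manuscript*

### Assignment in Polynomially Many Steps, Global Convergence, and the Rate $e^{-2t}$

**Abstract.** A Sinkhorn layer turns logits into a doubly stochastic matrix. Manifold-constrained hyper-connections (mHC) train such layers with AdamW, but the theory of their dynamics covers gradient flow and mirror descent. We analyze Adam and AdamW themselves, with momentum, bias correction and exact gradients, for every size $n$. First, every stationary point of the logit box of radius $M$ is within $e^{-2M/n}$ of stationarity on the polytope, up to a polynomial factor. The order of this exponent is sharp. Second, AdamW with a constant step solves the assignment problem with integer costs bounded by $G$, to accuracy $\delta$, in $\mathrm{poly}(n,G,\log(1/\delta))$ steps. Third, Adam with harmonic steps minimizes every analytic convex loss from every start. Every analytic loss, convex or not, converges at rate $e^{-2t}$, where $t$ is the sum of the steps. The constant $2$ is exact. Fourth, gradient descent, momentum and Muon can all stall forever on one $8\times8$ matching problem.

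**Keywords:** Adam, AdamW, Sinkhorn normalization, hyper-connections, assignment problem, Łojasiewicz inequality

## 1 Introduction

A Sinkhorn layer computes $H=\mathrm{SK}(\exp W)$. It rescales the rows and columns of a positive matrix until each sums to one (Sinkhorn, 1964). Such layers learn rankings and permutations (Adams and Zemel, 2011; Mena et al., 2018), and they produce the stream mixers of mHC (Xie et al., 2026). Training updates the logits $W$, so the boundary of the polytope lies at infinity.

Li, Sha and Yang (2026) identify the price. The logit gradient of every loss tends to zero at every permutation, optimal or not, and gradient flow moves there only at rate $1/t$. They call this *vertex viscosity*. But mHC uses AdamW, to which their theorem does not apply. They observe an exponential rate for Adam in experiments, and a rate theorem for it is their first open problem.

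The problem has two parts. How fast does Adam move near a vertex? Does it reach the right one? The second part is harder. Adam keeps little more than the sign of each gradient entry, and a linear loss already has $n!$ plateaus. The entries are also coupled. The largest logit of a softmax has weight at least $1/n$, but the largest logit of a Sinkhorn layer can have exponentially small weight. We answer both questions for exact gradients.

**Contributions.** The proofs compare two bounds that meet at the scale $e^{-2M}$, where $M$ bounds the logits.

1. **The logit box (Section 3).** Weight decay confines AdamW to a box. Stationarity in this box implies near-stationarity on the polytope, for every loss (Theorem 3.3). The worst error is $e^{-\Theta(M/n)}$ (Proposition 3.4).
2. **Polynomially many steps (Section 4).** AdamW solves the assignment problem with small integer costs in polynomially many steps, ties included (Theorem 4.1). This is our main result. We also give a finite-time bound for every smooth loss (Theorem 4.2).
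3. **Global convergence and the exact rate (Section 5).** Adam without weight decay minimizes every analytic convex loss. It approaches a strictly optimal vertex at rate exactly $e^{-2t}$ (Theorem 5.2). The tool is a gradient inequality with a universal constant (Lemma 5.1).
4. **Methods that stall (Section 6).** Global convergence fails for gradient descent, momentum and Muon, with any step sizes (Proposition 6.1).

Appendix C contains the complete proofs.

**Related work.** Xie and Li (2024) show that if AdamW converges, its limit is a KKT point in an $\ell_\infty$ ball. Chen et al. (2024) give a similar picture for Lion. We use their Frank–Wolfe viewpoint, and Lemma B.2(c) is a variant of the average-update bound of Xie and Li. These results do not say how good such a point is when the loss is nonconvex in the parameters, as it is here.

Zhang, Zou and Cao (2024) compare Adam with sign descent through relative errors, and we use that idea too. Vaswani, Sun and Babanezhad (2026) prove linear rates for Adam under gradient domination. That condition fails near a wrong permutation.

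For softmax, gradient descent converges globally on tabular policy problems (Agarwal et al., 2021; Mei et al., 2020), though it can take exponential time (Li et al., 2021). With linear features it can fail (Mei et al., 2023). On the Birkhoff polytope, the classical guarantees concern mirror descent (Helmbold and Warmuth, 2009), which does not differentiate through the layer. We know of no earlier global guarantee for Adam through a Sinkhorn layer.

## 2 Setting and notation

**Doubly stochastic matrices.** Fix $n\ge2$. We write $\mathcal B_n$ for the doubly stochastic matrices and $\mathcal B_n^\circ$ for the positive ones. The space $\mathcal T$ consists of the matrices with zero row and column sums. Its orthogonal complement $\mathfrak s$ consists of the matrices $(a_i+b_j)$.

A *cell* $c=(i,j)$ is an edge of the complete bipartite graph on the rows and columns. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\odot$ are entrywise. The vertex proximity is $\varepsilon(H):=\min_\pi\max_{j\ne\pi(i)}H_{ij}$, where $\pi$ ranges over permutations.

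**The layer.** Let $\Phi(W)$ be the unique $H\in\mathcal B_n^\circ$ with $\log H-W\in\mathfrak s$. Let $\operatorname{res}_H(X)$ be the unique matrix in $X+\mathfrak s$ with $H\odot\operatorname{res}_H(X)\in\mathcal T$. We take two facts from Li, Sha and Yang (2026, Lemmas 4.1, 4.2 and 5.1).

- **(F1)** $\Phi$ is smooth. Its differential is $V\mapsto H\odot\operatorname{res}_H(V)$, and this map is self-adjoint.
- **(F2)** $\|X-\operatorname{res}_H(X)\|_\infty\le(2n-1)\|X\|_\infty$.

**Losses.** The loss $f$ is $C^2$ near $\mathcal B_n$, and $f^\star$ is its minimum on $\mathcal B_n$. The number $G\ge1$ satisfies $\|\nabla f\|_\infty\le G$ and $\|\nabla^2f[X]\|_\infty\le G\|X\|_\infty$ on $\mathcal B_n$. Put $F:=f\circ\Phi$ and $\Gamma:=2nG$. The *reduced cost* and the *logit gradient* are
$$R:=\operatorname{res}_H(\nabla f(H)),\qquad Y:=\nabla F(W)=H\odot R\in\mathcal T .$$
By (F2), $\|R\|_\infty\le\Gamma$. We measure stationarity on the polytope by
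$$\operatorname{gap}(H):=\max_{X\in\mathcal B_n}\langle\nabla f(H),H-X\rangle=\max_{X\in\mathcal B_n}\langle-R,X\rangle\le n\max_c(-R_c).\tag{1}$$
The equality holds because $H-X\in\mathcal T$ and $\langle R,H\rangle=0$. The gap vanishes exactly at the KKT points. It is at least $f(H)-f^\star$ for convex $f$, with equality for linear $f$. A cell is *improving* if $R_c<0$.

**The optimizer.** Fix $0\le\beta_1\le\beta_2<1$. A subscript $k$ means evaluation at $W_k$. AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019) computes, entry by entry,
$$m_k=\frac{1-\beta_1}{1-\beta_1^k}\sum_{j=0}^{k-1}\beta_1^jY_{k-j},\qquad v_k=\frac{1-\beta_2}{1-\beta_2^k}\sum_{j=0}^{k-1}\beta_2^jY_{k-j}^2,$$
$$u_k=\frac{m_k}{\sqrt{v_k}+\varsigma},\qquad W_{k+1}=W_k-\eta_k(u_k+\lambda W_k).\tag{2}$$
Here $\lambda\ge0$ is the weight decay, $\varsigma\ge0$ is the stabilizer, and $0/0:=0$. Adam is the case $\lambda=0$.

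## 3 The logit box

In this section $\|W\|_\infty\le M$. The *defect* of $W$ is
$$D:=M\|Y\|_1+\langle W,Y\rangle=\sum_c|Y_c|\,(M+W_c\operatorname{sgn}Y_c).\tag{3}$$
Every term is nonnegative, and $D=0$ exactly at the KKT points of $F$ in the box. One AdamW step lowers the loss by about $\eta\lambda D$, with $M\approx1/\lambda$. Thus we need lower bounds on $D$.

Let $E_\kappa$ be the graph on all $2n$ rows and columns whose edges are the cells with $H_c\ge\kappa e^{-2M}$.

**Lemma 3.1 (Floors).**

*(a) Every cell satisfies $H_c\ge e^{W_c-3M}/n^2$.*

*(b) If $\kappa\ge1$ and $E_\kappa$ is not connected, every cell satisfies $H_c\ge e^{W_c-M}/(n^3\kappa^2)$.*

By (a), a cell whose logit is at the top of the box has weight at least about $e^{-2M}$. By (b), either every cell has about that weight, or the much heavier cells connect the graph.

**Lemma 3.2 (Cycles).**

*(a) If $\|Y\|_\infty\ge3n^2\Gamma e^{-2M}$, then $D\ge\|Y\|_1/n^4$.*

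*(b) Let $\gamma>0$, $0<\theta\le1$ and $2M\ge1+n\log\frac{n^2\Gamma}{\gamma\theta}$. If $R_c\le-\gamma$ and $H_c\ge\theta e^{-2M}$, then $D\ge|Y_c|/n^2$.*

**Proof sketch.** The matrix $Y$ is a circulation, so each cell lies on an alternating cycle that carries comparable flow. Around a cycle, $W$ and $\log H$ have the same alternating sum. A cell that carries flow cannot be too light. Thus the logits on the cycle cannot all sit at the walls of the box. ∎

The two lemmas have the same threshold. This gives the next theorem.

**Theorem 3.3 (No deep traps).** *For every loss and every $W$ with $\|W\|_\infty\le M$,*
$$\operatorname{gap}(\Phi(W))\le9n^6G\,e^{-2M/n}+n^5e^{4M}D .$$

**Proposition 3.4 (The factor $1/n$ is necessary).** *Let $n\ge4$ and $M\ge(n+2)\log(2n)$. There are a linear loss with $G=1$ and a point of the box with $D=0$ and $\operatorname{gap}\ge\frac12e^{-8M/(n+2)}$.*

Thus the weight decay must shrink at least as $1/n$ if all stationary points of the box are to be accurate.

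## 4 AdamW

Write $\mu:=1/\lambda$. In this section the step $\eta$ is constant, and
$$\|W_1\|_\infty\le\mu,\qquad e^{-7\mu}\le\varsigma\le e^{-6\mu}.\tag{4}$$
The stabilizer may differ from cell to cell. The constants $K_0$ and $K$ depend only on $\beta_2$, and $K_0$ is sufficiently large.

**Theorem 4.1 (Assignment in polynomially many steps).** *Let $f(H)=\langle C,H\rangle$, where $C$ is an integer matrix with $\|C\|_\infty\le G$. Assume (4), $\mu\ge K_0\,n\log(nG)$ and $\eta\le(nG\mu)^{-K_0}$. Then*
$$f(H_k)\le f^\star+e^{-\mu}\qquad\text{for all }k\ge(nG\mu)^{K_0}/\eta .$$
*Thus AdamW reaches accuracy $\delta$, and keeps it, after $\mathrm{poly}(n,G,\|W_1\|_\infty,\log(1/\delta))$ steps.*

**Proof sketch.** Theorem 3.3 is not enough, because it loses the factor $e^{4M}$. Call a step *productive* if $D$ is an inverse-polynomial fraction of $\|Y\|_1+e^{-2M}$, and *idle* otherwise. The loss is always within $n^2\|Y\|_1$ of an integer. Thus productive steps make progress on a logarithmic scale around the integers, and polynomially many suffice.

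At an idle step away from the optimum, some improving cell is very light. By Lemma 3.1(b), the heavier cells then contain a spanning tree. The reduced cost almost vanishes on this tree, so $R$ is close to an integer matrix.

Now follow the improving cell. If it stays improving, its logit climbs to the top of the box, and the steps become productive. If it stops, its reduced cost crosses the space between two integers, and the steps of that crossing are productive. ∎

For comparison, gradient flow needs time $\Omega(1/\delta)$ to come within $\delta$ of a vertex (Li, Sha and Yang, 2026, Theorem 5.3). For a general loss we obtain a weaker bound.

**Theorem 4.2 (Smooth losses).** *Assume (4), $\mu\ge\log\Gamma$ and $\eta\le1/(K_0n^2\mu)$. For every loss and every $T\ge1$,*
$$\frac1T\sum_{k=1}^T\operatorname{gap}(H_k)\le Kn^9G\Big[e^{-2\mu/n}+\mu e^{4\mu}\Big(\eta+\frac1{\eta T}\Big)\Big].$$

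From $W_1=0$, a gap of $\delta\le1$ therefore takes $(nG/\delta)^{O(n)}$ steps. This is polynomial for a fixed number of streams.

**Remark 4.3 (Real costs).** Let $\Lambda$ be the set of sums $\sum_c\sigma_cC_c$ with $\sigma_c\in\{-1,0,1\}$. Any real $C$ can be scaled so that distinct elements of $\Lambda$ differ by at least one. The proof of Theorem 4.1 then holds with $\Lambda$ in place of $\mathbb Z$, where $G$ bounds the scaled matrix.

**Remark 4.4 (Optimal transport).** Consider a Sinkhorn layer with positive integer marginals $r_a,r'_b$ of total mass $n$. Repeat row $a$ of the logits and costs $r_a$ times, and column $b$ $r'_b$ times. This gives an assignment problem whose gradient entries are the original ones divided by $r_ar'_b$. In (2), the division only changes $\varsigma$ by a factor of at most $n^2$. Thus Theorem 4.1 covers this layer with $\varsigma=e^{-6\mu}$.

## 5 Adam without weight decay

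Without weight decay the box grows with time, and the floor $e^{-2M}$ falls. We must show that the loss cannot settle more slowly than the floor falls. This needs a gradient inequality with the exact constant. Write $y^-:=\max(-y,0)$.

**Lemma 5.1 (Sharp gradient inequality).** *Let $f$ be real analytic near $\mathcal B_n$, and let $f_0\in\mathbb R$. There is $\vartheta>0$ such that, whenever $H\in\mathcal B_n^\circ$ and $\Delta:=f(H)-f_0$ is positive and small enough,*
$$\|Y\|_1\ge2\Delta-2\Delta^{1+\vartheta}+B,\qquad B:=\sum_{c:\ H_c\le\sqrt\Delta}Y_c^- .$$

The proof uses curve selection, as in Bochnak and Łojasiewicz (1971) and Kurdyka (1998). Here the leading exponent and constant depend on neither $f$ nor $n$. The term $B$ is the gain from light improving cells.

**Theorem 5.2 (Global convergence and exact rate).** *Let $f$ be real analytic near $\mathcal B_n$. Run (2) from any start, with $\lambda=\varsigma=0$ and $\eta_k=\eta_1/k$, where $0<\eta_1<\frac12$. Put $t_k:=\sum_{j<k}\eta_j$.*

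*(a) The loss has a limit $f_\infty$, and $|f(H_k)-f_\infty|=O(e^{-2t_k})$.*

*(b) If $f$ is convex on $\mathcal B_n$, then $f_\infty=f^\star$. For any $f$, if $H_k$ converges, its limit is a KKT point on $\mathcal B_n$.*

*(c) Suppose that $H_k$ converges to a vertex $P$, and that $\langle\nabla f(P),P'-P\rangle>0$ for every other vertex $P'$. Then $\varepsilon(H_k)=\Theta(e^{-2t_k})$.*

**Proof sketch.** Adam lowers the loss at speed $\|Y\|_1$, up to summable errors. Lemma 5.1 gives (a), and it also gives $\int e^{2t}B\,dt<\infty$. Suppose that the gap stays positive. A spanning tree pins the reduced costs, so one cell is improving forever. Its weight is then of order $e^{-2t}$, and the integral diverges. ∎

Thus Adam replaces the viscous rate $1/t$ by $e^{-2t}$. The exponent does not depend on the size of the costs.

## 6 Methods that stall

The map $\Phi$ is a submersion, so a convex loss has no spurious critical points in the logits. One might expect every descent method to succeed. This is false. The *polar factor* of a matrix replaces its nonzero singular values by one.

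**Proposition 6.1 (A matching problem).** *There are $C\in\{0,1\}^{8\times8}$ with $f^\star=0$ for $f=\langle C,\cdot\rangle$, and a start $W_1$, with the following property. Suppose that each $W_{k+1}-W_k$ is a nonnegative combination of $-Y_1,\dots,-Y_k$, or a nonnegative multiple of the polar factor of such a combination. Then $f(H_k)\ge1$ for all $k$.*

This covers gradient descent, heavy-ball momentum, norm clipping, and Muon with exact orthogonalization (Jordan et al., 2024), all without weight decay. The start is symmetric, and we make no claim about random starts. Adam and AdamW succeed from the same start, by Theorems 5.2 and 4.1.

## 7 Conclusion

Entrywise normalization fits the Sinkhorn layer. The lightest weight of a cell with a maximal logit matches the largest gradient that a stationary cycle can carry. Because of this match, Adam converges globally on analytic convex losses, and AdamW crosses all plateaus of an assignment problem with small integer costs in polynomially many steps. Appendix D states the limits.

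## AI use statement

An AI system wrote this paper, including the proofs. The proofs were not machine-checked, and no experiments were run.

---

# Appendix

**Roadmap.** Appendix A states three known results. Appendix B compares Adam with sign descent. Appendix C proves the results of Sections 3–6. Appendix D discusses limits and open problems. In the proofs, ⟨k⟩j is step j at level k, and $K$ may change from line to line.

## A Auxiliary results

**Theorem A.1 (Birkhoff and Carathéodory).** *Each $H\in\mathcal B_n$ is a convex combination of at most $n^2$ permutation matrices. Thus $H\ge P/n^2$ entrywise for some permutation matrix $P$.*

**Theorem A.2 (Flow decomposition; Ahuja et al., 1993, Chapter 3).** *A nonnegative circulation on $m$ arcs is a sum of at most $m$ positive multiples of simple directed cycles.*

**Theorem A.3 (Subanalytic sets; see van den Dries and Miller, 1996).** *The globally subanalytic sets, called definable below, are closed under first-order definitions. They include the semialgebraic sets and the graph over a compact polytope of any function analytic near it. A definable family of nonempty sets has a definable selection. Near $0^+$, a definable function of one variable is zero or a convergent Puiseux series.*

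## B Preliminary lemmas

**Lemma B.1 (Slow variation).** *Let $h:=\|W'-W\|_\infty$, and let primes denote values at $W'$.*

*(a) $|\log H'_c-\log H_c|\le2nh$ and $\|R'-R\|_\infty\le10n^3Gh$.*

*(b) $|Y'_c-Y_c|\le12n^3Gh\,e^{2nh}H_c$.*

*(c) If $f$ is linear, $\|Y'-Y\|_1\le4n^2h\,e^{4n^2h}\|Y\|_1$.*

**Proof.** Dots denote derivatives along the segment from $W$ to $W'$, parameterized by $[0,1]$. Put $Z:=\operatorname{res}_H(W'-W)$ and $C:=\nabla f(H)$.

⟨1⟩1. $\dot H=H\odot Z$, $\|Z\|_\infty\le2nh$, and $Z\odot R+\dot R=\operatorname{res}_H(Z\odot R+\dot C)$.

*Proof:* The first two claims are (F1) and (F2). The third holds because $\dot R-\dot C\in\mathfrak s$ and $H\odot(Z\odot R+\dot R)=\dot Y\in\mathcal T$.

⟨1⟩2. Parts (a) and (b) hold.

*Proof:* We have $\|\dot C\|_\infty\le2nGh$. By ⟨1⟩1 and (F2), $\|\dot R\|_\infty\le2n(2nGh+2nh\Gamma)\le10n^3Gh$. Integration gives (a). For (b), use $|Y'_c-Y_c|\le H'_c|R'_c-R_c|+\Gamma|H'_c-H_c|$.

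⟨1⟩3. Q.E.D.

*Proof:* For linear $f$ we have $\dot C=0$. By self-adjointness, $\langle X,\dot Y\rangle=\langle\operatorname{res}_H(X),Z\odot Y\rangle$ for every $X$. Thus $\|\dot Y\|_1\le4n^2h\|Y\|_1$, and Grönwall's inequality gives (c). ∎

**Lemma B.2 (One coordinate of Adam).** *Let $u_k$ be computed by (2) from scalars $y_k$ with $|y_k|\le\Gamma$. With $K$ depending only on $\beta_2$:*

*(a) $|u_k|\le K$.*

*(b) $|y_k|\,|u_k-\operatorname{sgn}y_k|\le K(\varsigma+d_k)$, where $d_k:=\sum_{j<k}\beta_2^{j/2}|y_{k-j}-y_k|$.*

*(c) Let $k_0$ be the first index with $y_k^2+\varsigma^2>0$. There are $\xi_k\ge0$, $k\ge k_0$, with $|u_k|\le1+\xi_{k-1}-\xi_k$ for $k>k_0$. If $\varsigma>0$, then $\xi_k\le K\log(2+\Gamma/\varsigma)$.*

**Proof.**

⟨1⟩1. Parts (a) and (b) hold.

*Proof:* The weights in $m_k$ and in $v_k$ sum to one and are at most $\beta_2^j$. Those in $v_k$ are at least $(1-\beta_2)\beta_2^j$. Jensen's inequality gives $m_k^2\le v_k/(1-\beta_2)$, which is (a). The triangle inequality gives $|m_k-y_k|\le d_k$ and $|\sqrt{v_k}-|y_k||\le d_k$. Part (b) follows from
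$$|y_k|u_k-y_k=(|y_k|-\sqrt{v_k}-\varsigma)u_k+(m_k-y_k).$$

⟨1⟩2. Let $x_k:=y_k^2+\varsigma^2$ and $(\mathsf A_ix)_k:=(1-\beta_i)\sum_{j<k}\beta_i^jx_{k-j}$. Let $S:=\mathsf A_1\mathsf A_2x$. If $\beta_2>0$, $k>k_0$ and $r:=S_{k-1}/S_k$, then $r>0$, $1-\beta_1r>0$, and
$$u_k^2\le1+\frac{(\beta_2-\beta_1)(1-r)}{(1-\beta_2)(1-\beta_1r)} .$$

*Proof:* Both $S_k$ and $(\mathsf A_2x)_k$ are positive for $k\ge k_0$. Jensen's inequality and $1-\beta_2^k\le1-\beta_1^k$ give $u_k^2\le(\mathsf A_1x)_k/(\mathsf A_2x)_k$. The two operators commute. Thus $(1-\beta_2)(\mathsf A_1x)_k=S_k(1-\beta_2r)$ and $(1-\beta_1)(\mathsf A_2x)_k=S_k(1-\beta_1r)$. Divide.

⟨1⟩3. Q.E.D.

*Proof:* If $\beta_2=0$, take $\xi_k=0$. Otherwise put $b:=\frac{\beta_2-\beta_1}{2(1-\beta_1)(1-\beta_2)}\le K$. For both $r\le1$ and $r>1$,
$$\frac{1-r}{1-\beta_1r}\le\frac{1-r}{1-\beta_1}\le\frac{-\log r}{1-\beta_1}.$$
Thus $|u_k|\le(1+u_k^2)/2\le1-b\log r$. Take $\xi_k:=b\log((\Gamma^2+\varsigma^2)/S_k)$, and note that $(1-\beta_2)^2\varsigma^2\le S_k\le\Gamma^2+\varsigma^2$. ∎

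**Lemma B.3 (One step of AdamW).** *Under the hypotheses of Theorem 4.2, there is $M$ with $\mu\le M\le\mu+K\eta\mu\le\mu+1$ such that, for all $k$:*

*(a) $\|W_k\|_\infty\le M$ and $\|W_{k+1}-W_k\|_\infty\le K\eta$.*

*(b) $|R_{k,c}|\,|u_{k,c}-\operatorname{sgn}R_{k,c}|\le K(n^2e^{-2\mu}+n^3G\eta)$.*

*(c) $F_{k+1}-F_k\le-\eta\lambda D_k+K\eta(n^2e^{-6\mu}+\eta\Theta_k)$, where $\Theta_k=n^4G$. For linear $f$ we may take $\Theta_k=n^2\|Y_k\|_1$.*

**Proof.**

⟨1⟩1. Part (a) holds.

*Proof:* Fix a cell. By (4) and $\Gamma\le e^\mu$, Lemma B.2(c) gives $\xi_k\le K\mu$. For $k\ge2$, the numbers $z_k:=|W_{k,c}|+\eta\xi_{k-1}$ satisfy
$$z_{k+1}\le(1-\eta\lambda)z_k+\eta\lambda(\mu+\eta\xi_{k-1}).$$
Also $z_2\le\mu+K\eta\mu$. Induction gives the first bound. The second follows from Lemma B.2(a) and $\lambda M\le2$.

⟨1⟩2. The quantities of Lemma B.2(b) satisfy $d_{k,c}\le Kn^3G\eta H_{k,c}$ and $\sum_cd_{k,c}\le K\eta\Theta_k$.

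*Proof:* Apply Lemma B.1(b,c) with $h\le K\eta j$. The sum $\sum_j\beta_2^{j/2}je^{Kn^2\eta j}$ is bounded, because $n^2\eta\le1/K_0$.

⟨1⟩3. Part (b) holds.

*Proof:* Divide Lemma B.2(b) by $H_{k,c}$. Lemma 3.1(a) gives $H_{k,c}\ge e^{-4M}/n^2$.

⟨1⟩4. Q.E.D.

*Proof:* Lemma B.1(b,c) gives $F_{k+1}-F_k\le-\eta\langle Y_k,u_k+\lambda W_k\rangle+K\eta^2\Theta_k$. By ⟨1⟩2, $\langle Y_k,u_k\rangle\ge\|Y_k\|_1-K(n^2e^{-6\mu}+\eta\Theta_k)$. Finally,
$$\|Y_k\|_1+\lambda\langle Y_k,W_k\rangle=\lambda D_k-(\lambda M-1)\|Y_k\|_1,$$
where $\lambda M-1\le K\eta$ and $\|Y_k\|_1\le\Theta_k$. ∎

## C Proofs

### C.1 Proofs for Section 3

**Proof of Lemma 3.1.**

⟨1⟩1. Let $p_c:=\log H_c-W_c+M$. Then $\log H_c\le p_c\le\log H_c+2M$, and
$$p_{ij}=p_{ij'}+p_{i'j}-p_{i'j'}\quad\text{for all }i,i',j,j'.\tag{5}$$

*Proof:* We have $|W_c|\le M$ and $p\in\mathfrak s$.

⟨1⟩2. $H_c\ge\exp(W_c-M-\max p)/n^2$.

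*Proof:* Call a cell *heavy* if its weight is at least $1/n$. Then $p\ge-\log n$ on it. Each row and each column has a heavy cell. Choose $(i,j')$ and $(i',j)$ heavy in (5).

⟨1⟩3. Under the hypothesis of (b), $\max p\le\log(n\kappa^2)$.

*Proof:* If $\kappa e^{-2M}>1/n$, this follows from $\max p\le2M$. Otherwise $E_\kappa$ contains all heavy cells. Split its vertices into two nonempty sides with no edge between them. Each side contains a heavy cell. A cell that joins the sides has $p<\log\kappa$. For a cell $(i,j)$ within one side, take a heavy cell $(i',j')$ in the other. Then (5) gives $p_{ij}\le2\log\kappa+\log n$.

⟨1⟩4. Q.E.D.

*Proof:* Insert $\max p\le2M$, or ⟨1⟩3, into ⟨1⟩2. ∎

**Proof of Lemma 3.2.**

⟨1⟩1. Let $Y_c\ne0$ and $\phi:=|Y_c|/n^2$. Then $c$ lies on a cycle of $2r$ cells, $2\le r\le n$, on which $Y$ alternates in sign and $|Y|\ge\phi$.

*Proof:* Direct positive cells from row to column, and negative cells from column to row. Since $Y\in\mathcal T$, the values $|Y|$ form a circulation. Apply Theorem A.2, and take the cycle through $c$ with the largest coefficient.

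⟨1⟩2. $D\ge\phi\big[r\log(\phi e^{2M}/\Gamma)+\mathbf 1_{Y_c<0}\log(1/H_c)\big]$.

*Proof:* Keep only the cells of the cycle in (3). The alternating sum of an element of $\mathfrak s$ around a cycle is zero. Thus
$$D\ge\phi\Big[2rM+\sum_{\text{positive cells}}\log H-\sum_{\text{negative cells}}\log H\Big].$$
Use $H\ge\phi/\Gamma$ on the positive cells and $H\le1$ on the negative cells other than $c$.

⟨1⟩3. Q.E.D.

*Proof:* For (a), take $c$ with $|Y_c|$ largest. The bracket in ⟨1⟩2 is at least $\log3>1$, and $\phi\ge\|Y\|_1/n^4$. For (b), use $\phi\ge\gamma H_c/n^2$ and $\gamma\le\Gamma$. The bracket is at least
$$2M+(r-1)\log(H_ce^{2M})-r\log\frac{n^2\Gamma}{\gamma}\ \ge\ 2M-n\log\frac{n^2\Gamma}{\gamma\theta}\ \ge\ 1 .\qquad∎$$

**Proof of Theorem 3.3.** Let $c$ attain $\gamma:=\max_c(-R_c)$, and let $\theta:=1/(en^2)$. By (1), the gap is at most $n\gamma$. We may assume $\gamma>0$.

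⟨1⟩1. Case: the condition on $M$ in Lemma 3.2(b) fails.

*Proof:* Then $\gamma<en^4\Gamma e^{(1-2M)/n}\le9n^5Ge^{-2M/n}$.

⟨1⟩2. Case: the condition holds.

*Proof:* If $W_c\le M-1$, then $D\ge|Y_c|$ by (3). Otherwise $H_c\ge\theta e^{-2M}$ by Lemma 3.1(a), and Lemma 3.2(b) gives $D\ge|Y_c|/n^2$. Also $|Y_c|\ge\gamma e^{-4M}/n^2$ by Lemma 3.1(a). Thus $\gamma\le n^4e^{4M}D$.

⟨1⟩3. Q.E.D. By ⟨1⟩1 and ⟨1⟩2. ∎

**Proof of Proposition 3.4.**

⟨1⟩1. Let $q:=e^{-2M/(n+2)}\le1/(4n^2)$. For $i\ne j$ let $N_{ij}:=q^{n+2+j-i}$, except that $N_{1n}:=q^{n-1}$. Thus $N_{ij}\le q^3$. Call $(i,j)$ a *link* if $j-i\in\{2,-1\}$. The links form a strongly connected digraph on $\{1,\dots,n\}$. Let $Z^{ij}$ be the adjacency matrix of a simple cycle that takes the arc $i\to j$ and returns by links.

⟨1⟩2. For some $h\in[\frac12,1]^n$, the matrix $H:=\operatorname{diag}(h)+\sum_{i\ne j}h_iN_{ij}Z^{ij}$ is in $\mathcal B_n^\circ$.

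*Proof:* Row $l$ and column $l$ have the same sum $h_l+L_l(h)$, where $L$ is linear and $0\le L_l(h)\le n^2q^3\le\frac12$. The map $h\mapsto\mathbf 1-L(h)$ sends the cube into itself, so it has a fixed point.

⟨1⟩3. Let $W_{ij}:=M+\log\frac{H_{ij}}{h_iq^{j-i}}$. Then $\Phi(W)=H$ and $\|W\|_\infty\le M$. Also $W=M$ on the diagonal and on $(1,n)$, and $W_{i,i+1}=-M$.

*Proof:* We have $\log H-W\in\mathfrak s$. An off-diagonal cell that is not a link has $H_{ij}=h_iN_{ij}$. Its logit is $-M$, or $M$ for $(1,n)$. A link has $h_iN_{ij}\le H_{ij}\le n^2q^3\le h_iq^{j-i}$.

⟨1⟩4. Q.E.D.

*Proof:* Let $\phi:=q^{n+3}/2$. Put $Y=\phi$ on the cells $(i,i+1)$. Put $Y=-\phi$ on $(1,n)$ and on $(i,i)$ for $1<i<n$, and $Y=0$ elsewhere. Then $Y\in\mathcal T$. Let $C_c:=Y_c/H_c$, so $\|C\|_\infty\le1$. For the loss $\langle C,\cdot\rangle$ we have $R=C$, the logit gradient is $Y$, and $D=0$. The transposition $(1\,n)$ in (1) gives $\operatorname{gap}\ge-C_{1n}\ge q^4/2$. ∎

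### C.2 Proofs for Section 4

**Proof of Theorem 4.1.**

⟨1⟩1. Let $M$ be as in Lemma B.3, and let
$$Q:=nG\mu,\quad\gamma:=\frac1{2n},\quad\kappa:=24n^4\Gamma,\quad\theta:=\frac1{n^3\kappa^2},\quad\rho:=\frac{\gamma\theta}{4n^6\Gamma},\quad s_k:=\|Y_k\|_1+e^{-2M}.$$
Step $k$ is *productive* if $D_k\ge\rho s_k$, and *idle* otherwise. It is *high* if $F_k\ge f^\star+e^{-\mu}/2$.

A quantity is *negligible* if it is at most $K(\eta+e^{-\mu})$ times a fixed power of $Q$. For large $K_0$, Lemma 3.2(b) applies with these $\gamma,\theta$. Also, each of the finitely many negligible quantities below is less than any prescribed power of $1/Q$.

*Proof:* The number $n^2\Gamma/(\gamma\theta)$ is polynomial in $n$ and $G$. We have $\eta\le Q^{-K_0}$, $e^{-\mu/2}\le(nG)^{-K_0}$ and $\mu\ge K_0$.

⟨1⟩2. $F_{k+1}-F_k\le-\eta\lambda D_k+\eta\omega s_k$ for a negligible $\omega$. Thus a productive step lowers $F$ by at least $\eta\lambda\rho s_k/2$.

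*Proof:* Use Lemma B.3(c) and $e^{-6\mu}\le Ke^{-4\mu}s_k$.

⟨1⟩3. $\operatorname{dist}(F_k,\mathbb Z)\le n^2\|Y_k\|_1$.

*Proof:* Take $P$ as in Theorem A.1. Then $f(P)$ is an integer, and $|F_k-f(P)|=|\langle R_k,P\rangle|\le n^2\|Y_k\|_1$.

⟨1⟩4. At an idle step:

(i) $\|Y_k\|_\infty<3n^2\Gamma e^{-2M}$, $s_k\le4n^4\Gamma e^{-2M}$ and $\operatorname{dist}(F_k,\mathbb Z)<e^{-\mu}/2$;

(ii) every cell with $R_{k,c}\le-\gamma$ has $H_{k,c}<\theta e^{-2M}$.

*Proof:* If the first bound fails, Lemma 3.2(a) gives $D_k\ge s_k/(2n^4)\ge\rho s_k$. The rest of (i) follows, with ⟨1⟩3. If (ii) fails, Lemma 3.2(b) gives $D_k\ge\gamma\theta e^{-2M}/n^2\ge\rho s_k$.

⟨1⟩5. At a high idle step, every entry of $R_k$ is within $\gamma/2\le\frac18$ of an integer, and some entry is at most $-\frac34$.

> ⟨2⟩1. Some cell has $R_{k,c}\le-\gamma$, and $E_\kappa$ is connected.
>
> *Proof:* The minimum $f^\star$ is an integer, so ⟨1⟩4(i) gives $F_k\ge f^\star+\frac12$. Then (1) gives the cell. If $E_\kappa$ were not connected, Lemma 3.1(b) would give $H_{k,c}\ge\theta e^{-2M}$, against ⟨1⟩4(ii).
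>
> ⟨2⟩2. $|R_k|\le1/(8n^2)$ on $E_\kappa$.
>
> *Proof:* Divide the first bound of ⟨1⟩4(i) by $\kappa e^{-2M}$.
>
> ⟨2⟩3. Q.E.D.
>
> *Proof:* Each cell outside $E_\kappa$ closes a cycle with fewer than $2n$ cells of $E_\kappa$. Around this cycle, $R_k$ and $C$ have the same alternating sum, which is an integer. Thus every entry is within $1/(4n)=\gamma/2$ of an integer. For the cell of ⟨2⟩1, that integer is at most $-1$.

⟨1⟩6. Let $N:=\lceil\mu^2/\eta\rceil$. If $R_{j,c}\le-\frac14$ for $k-N\le j\le k$, then step $k$ is productive.

*Proof:* By Lemma B.3(b), $|u_{j,c}+1|$ is negligible, so it is at most $\lambda/4$. Thus
$$\mu-W_{j+1,c}\le(1-\eta\lambda)(\mu-W_{j,c})+\eta\lambda/4 .$$
After $N$ steps, $\mu-W_{k,c}\le\frac14+(2\mu+1)e^{-\mu}\le1$. Hence $W_{k,c}\ge M-2$. Lemma 3.1(a) gives $H_{k,c}\ge e^{-2-2M}/n^2\ge\theta e^{-2M}$. Since $\gamma\le\frac14$, ⟨1⟩4(ii) shows that the step is not idle.

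⟨1⟩7. Among any $3N$ consecutive high steps, at least $1/(Kn^3G\eta)$ are productive.

*Proof:* This is clear if the first $N$ are productive. Otherwise take an idle step among them, and a cell $c$ with reduced cost at most $-\frac34$ at that step. If its reduced cost stays at most $-\frac14$ for $2N$ further steps, ⟨1⟩6 gives $N$ productive steps.

If not, its reduced cost crosses $(-\frac34,-\frac14]$. By Lemmas B.1(a) and B.3(a), it moves by at most $Kn^3G\eta$ per step, which is negligible. Thus it spends the claimed number of steps in this interval. By ⟨1⟩5, all of them are productive.

⟨1⟩8. Some step $k\le Q^{K_0}/\eta$ is not high.

> ⟨2⟩1. Let $\Psi(x):=\int_{f^\star}^x\frac{dz}{\operatorname{dist}(z,\mathbb Z)+e^{-2M}}$. Then $0\le\Psi(F_k)\le8nGM$.
>
> *Proof:* We have $0\le F_k-f^\star\le2nG$. Each unit interval contributes $2\log(1+e^{2M}/2)\le4M$.
>
> ⟨2⟩2. A productive step lowers $\Psi(F)$ by at least $\eta\lambda\rho/(4n^2)$.
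>
> *Proof:* By ⟨1⟩3, the denominator is at most $2n^2s_k$ on $[F_k-s_k,F_k]$. Apply ⟨1⟩2, and note that $\eta\lambda\rho/2\le1$.
>
> ⟨2⟩3. An idle step raises $\Psi(F)$ by at most $4n^4\Gamma\eta\omega$.
>
> *Proof:* Use $\Psi'\le e^{2M}$, ⟨1⟩2 and ⟨1⟩4(i).
>
> ⟨2⟩4. Q.E.D.
>
> *Proof:* Over $3N$ high steps, the productive ones lower $\Psi(F)$ by at least $\lambda\rho/(Kn^5G)$, by ⟨1⟩7. The idle ones raise it by at most $K\mu^2n^4\Gamma\omega$, which is negligible. The net decrease is at least a fixed power of $1/Q$. By ⟨2⟩1, the number of such consecutive blocks is at most a fixed power of $Q$. These powers do not depend on $K_0$.

⟨1⟩9. Q.E.D.

*Proof:* By ⟨1⟩8, it suffices to show that $F_k\le f^\star+e^{-\mu}$ implies the same bound for $F_{k+1}$. A productive step lowers $F$. At an idle step, ⟨1⟩4(i) gives $F_k<f^\star+e^{-\mu}/2$, and $F$ rises by at most $\eta\omega s_k\le e^{-\mu}/2$. ∎

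**Proof of Theorem 4.2.**

⟨1⟩1. $\frac1T\sum_{k\le T}D_k\le Kn^4G\mu\,\big(\eta+e^{-6\mu}+\frac1{\eta T}\big)$.

*Proof:* Sum Lemma B.3(c). The loss varies by at most $2nG$ on $\mathcal B_n$.

⟨1⟩2. Q.E.D.

*Proof:* Apply Theorem 3.3. Use $\mu\le M\le\mu+1$ and $\mu e^{-2\mu}\le e^{-2\mu/n}$. ∎

### C.3 Proofs for Section 5

**Proof of Lemma 5.1.**

⟨1⟩1. Let $\chi(H):=(\|Y\|_1-B)/\Delta$, and let $\psi(s)$ be the minimum of $2$ and $\inf\{\chi(H):H\in\mathcal B_n^\circ,\ \Delta=s\}$. It suffices to show that $\psi(s)\to2$ as $s\to0^+$.

*Proof:* The matrix $R$ solves a linear system in $H$ and $\nabla f(H)$. Thus $\chi$ and $\psi$ are definable. If $2-\psi(s)\to0$, Theorem A.3 gives $2-\psi(s)\le2s^\vartheta$ for some $\vartheta>0$ and all small $s$.

⟨1⟩2. Assume the opposite. Then there are $\sigma>0$ and a definable curve $H(s)$ with $\Delta=s$ and $\chi\le2-\sigma$ for small $s$. Along it, $\|Y\|_1\le4s$.

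*Proof:* The entries of $Y$ sum to zero, so $B\le\|Y\|_1/2$. Thus $\|Y\|_1\le2\chi\Delta$ and $\psi\ge0$. By Theorem A.3, $\psi$ has a limit, which is below $2$. Take a definable selection.

⟨1⟩3. Write $H_c(s)\sim a_cs^{\ell_c}$, with $a_c>0$ and $\ell_c\ge0$. Then $s=\sum_c\ell_cY_c+o(s)$.

*Proof:* Differentiate $f(H(s))=f_0+s$. Since $H'\in\mathcal T$, we get $1=\langle R,H'\rangle$. Thus $s=\sum_cY_c\cdot sH'_c/H_c$. The Puiseux expansion gives $sH'_c/H_c\to\ell_c$.

⟨1⟩4. Q.E.D.

*Proof:* A cell with $\ell_c>1$ has $|Y_c|\le\Gamma H_c=o(s)$. For small $s$, a cell with $H_c\le\sqrt s$ has $\ell_c\ge\frac12$. The positive entries of $Y$ sum to $\|Y\|_1/2$. Thus
$$s\le\tfrac12\|Y\|_1-\tfrac12B+o(s)\le(1-\sigma/2)s+o(s),$$
which is false for small $s$. ∎

**Proof of Theorem 5.2.** Here $K$ may depend on everything except $k$. Put $\alpha:=2\eta_1\in(0,1)$, so $e^{2t_k}=\Theta(k^\alpha)$.

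⟨1⟩1. $\sum_{j<k}\eta_j|u_{j,c}|\le t_k+K$ for every cell. Thus $\|W_k\|_\infty\le M_k:=t_k+M_0$ for a constant $M_0$.

*Proof:* Sum Lemma B.2(c) by parts, using that $\eta_j$ decreases and $\xi_j\ge0$. Before $k_0$ the update is zero.

⟨1⟩2. $|R_{k,c}|\,|u_{k,c}-\operatorname{sgn}R_{k,c}|\le K/k$.

*Proof:* By Lemma B.2(a), $\|W_k-W_{k-j}\|_\infty\le Kj/k$ for $j\le k/2$. For larger $j$ the distance is at most $K(1+\log k)$, and $\beta_2^{j/2}\le\beta_2^{k/4}$. Lemma B.1(b) gives $d_{k,c}\le KH_{k,c}/k$. Apply Lemma B.2(b).

⟨1⟩3. $F_k$ has a limit $f_\infty$. Let $\Delta_k:=F_k-f_\infty$. For some $K_1>0$, the numbers $A_k:=\Delta_k+K_1/k$ decrease to zero and satisfy $A_{k+1}\le A_k-\eta_k\|Y_k\|_1$.

*Proof:* By ⟨1⟩2 and Lemma B.1(b), $F_{k+1}\le F_k-\eta_k\|Y_k\|_1+K/k^2$. Take $K_1=2K$. The loss is bounded below.

⟨1⟩4. Let $B_k$ be as in Lemma 5.1 with $f_0=f_\infty$, and let $B_k:=0$ if $\Delta_k\le0$. Then $A_k\le Kk^{-\alpha}$ and $\sum_kk^{\alpha-1}B_k<\infty$. In particular, (a) holds.

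*Proof:* For large $k$, Lemma 5.1 gives $\|Y_k\|_1\ge2A_k-2A_k^{1+\vartheta}-2K_1/k+B_k$. This also holds when $\Delta_k\le0$. Put $z_k:=k^\alpha A_k$. By ⟨1⟩3 and $(1+1/k)^\alpha\le1+\alpha/k$,
$$z_{k+1}\le z_k(1+2A_k^\vartheta/k)+Kk^{\alpha-2}-\eta_1k^{\alpha-1}B_k .$$
The terms $k^{\alpha-2}$ are summable and $A_k\to0$. Thus $z_k\le k^{o(1)}$, and so $\sum_kA_k^\vartheta/k<\infty$. The recursion now shows that $z_k$ is bounded. Summing it gives the second claim.

⟨1⟩5. For each $\zeta>0$ there is $K_\zeta$ such that $|R_{k,c}|\ge\zeta$ implies $H_{k,c}\le K_\zeta e^{-2M_k}$.

*Proof:* By Lemma B.1(a), there is $\tau>0$, independent of $k$, such that $|Y_{j,c}|\ge\zeta H_{k,c}/4$ for $k\le j\le(1+\tau)k$. These steps sum to at least $\eta_1\log(1+\tau)$. By ⟨1⟩3, $H_{k,c}\le K_\zeta A_k$. Apply ⟨1⟩4.

⟨1⟩6. If $f$ is convex or $H_k$ converges, the limit points of $R_k$ lie in finitely many classes modulo $\mathfrak s$.

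*Proof:* If $H_k$ converges, there is one class. Let $f$ be convex. Take limit points $(\bar H,\bar R)$ and $(\bar H',\bar R')$ such that $\bar H$ and $\bar H'$ have the same support. By ⟨1⟩5, $\bar R$ and $\bar R'$ vanish on it.

The convex function $f-\langle\bar R,\cdot\rangle$ has gradient in $\mathfrak s$ at $\bar H$, so $\bar H$ minimizes it on $\mathcal B_n$. It has the same value $f_\infty$ at $\bar H'$. Optimality at $\bar H'$ gives $\langle\bar R'-\bar R,X\rangle\ge0$ for all $X\in\mathcal B_n$. By symmetry, equality holds. Thus $\bar R'-\bar R\in\mathfrak s$, and there are finitely many supports.

⟨1⟩7. Assume: the hypothesis of ⟨1⟩6, and $\operatorname{gap}(H_k)\ge n\gamma>0$ for all large $k$. Prove: false.

> ⟨2⟩1. Some cell $c$ has $R_{k,c}\le-\gamma$ infinitely often, and $U_k:=M_k+W_{k,c}\to\infty$.
>
> *Proof:* By (1), some cell has $R_{k,c}\le-\gamma$ on a set of steps with $\sum\eta_k=\infty$. Up to a constant,
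> $$U_k=\sum_{j<k}\eta_j(1-|u_{j,c}|)+\sum_{j<k}\eta_j(|u_{j,c}|-u_{j,c}).$$
> The first sum is bounded below by ⟨1⟩1. The second has nonnegative terms and diverges by ⟨1⟩2.
>
> ⟨2⟩2. Along the steps with $R_{k,c}\le-\gamma/2$, the matrices $R_k$ have finitely many limit points.
>
> *Proof:* Let $\kappa_k:=e^{U_k/3}\to\infty$, and use $M=M_k$. If $E_{\kappa_k}$ is not connected, Lemma 3.1(b) gives $H_{k,c}\ge\kappa_ke^{-2M_k}/n^3$. For large $k$ this contradicts ⟨1⟩5. Thus $E_{\kappa_k}$ contains a spanning tree. By ⟨1⟩5 again, every limit point of these $R_k$ vanishes on a spanning tree. A class modulo $\mathfrak s$ contains only one matrix that vanishes on a given spanning tree. Apply ⟨1⟩6.
>
> ⟨2⟩3. $R_{k,c}\le-\gamma/2$ for all large $k$.
>
> *Proof:* By ⟨2⟩2, some interval of positive length inside $(-\gamma,-\gamma/2)$ contains $R_{k,c}$ only finitely often. The increments of $R_{k,c}$ tend to zero, so it eventually stays on one side. By ⟨2⟩1, this is the lower side.
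>
> ⟨2⟩4. Q.E.D.
>
> *Proof:* By ⟨2⟩3 and ⟨1⟩2, $u_{k,c}=-1+O(1/k)$. Thus $W_{k,c}\ge M_k-K$, and Lemma 3.1(a) gives $Y_{k,c}^-\ge k^{-\alpha}/K$ for large $k$. Summing ⟨1⟩3 from $k$ onward gives $A_k\ge k^{-\alpha}/K$. Since $\alpha<1$, also $\Delta_k\ge k^{-\alpha}/K$ for large $k$. By ⟨1⟩5, $H_{k,c}\le Kk^{-\alpha}\le\sqrt{\Delta_k}$. Hence $B_k\ge k^{-\alpha}/K$, against ⟨1⟩4.

⟨1⟩8. Part (b) holds.

*Proof:* By ⟨1⟩7, $\liminf_k\operatorname{gap}(H_k)=0$. The gap is continuous, and for convex $f$ it is at least $f-f^\star$.

⟨1⟩9. Q.E.D.

*Proof:* It remains to prove (c). Relabel the columns so that $P=I$. By the strict inequalities, $f(H)-f(I)\ge\|H-I\|_\infty/K$ on $\mathcal B_n$ near $I$. Thus (a) gives the upper bound. For the lower bound, $H_{12}H_{21}\ge e^{-4M_k}H_{11}H_{22}$ at step $k$, and $H_{11}H_{22}\to1$. ∎

### C.4 Proof for Section 6

**Proof of Proposition 6.1.**

⟨1⟩1. Let class 1 be $\{(1,1),(2,2)\}$ and class 2 be $\{(1,2),(2,1)\}$. Let class 4 be $\{3,\dots,8\}^2$, and let class 3 contain the other cells. Write a matrix that is constant on classes as a 4-tuple. Put
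$$C:=(1,0,1,0),\qquad V(x,w):=(6x-w,\ w,\ -x,\ x/3).$$
Then $f^\star=0$, and the matrices $V(x,w)$ are exactly the class-constant elements of $\mathcal T$. At $W=V(x,w)$, symmetry gives $H=(h_1,\dots,h_4)$ and $R=(r_1,\dots,r_4)$.

⟨1⟩2. There is $x_0>0$ such that, for $x\ge x_0$ and $|w|\le x$, we have $f(H)\ge1$ and $-Y=V(y,z)$ with $0<z\le y$.

*Proof:* All limits are as $x\to\infty$, uniformly in $|w|\le x$. Since $\log H-W\in\mathfrak s$,
$$h_2/h_1=e^{2w-6x},\qquad h_3^2/(h_1h_4)=e^{w-25x/3}.$$
Thus $H\to(1,0,0,\frac16)$, $f(H)\to2$, and $h_2/h_3\le\sqrt{h_1/h_4}\,e^{-x/3}\to0$.

The rows of $H\odot R$ sum to zero and $R$ is bounded, so $r_1,r_4\to0$. Since $R-C\in\mathfrak s$, we have $r_2-r_1=-1$ and $2r_3-r_1-r_4=1$. Hence $y=h_3r_3\sim h_3/2$ and $z=-h_2r_2\sim h_2$.

⟨1⟩3. The convex cone $\mathcal K:=\{V(y,z):|z|\le y\}$ contains the polar factor of each of its elements.

*Proof:* A nonzero element is symmetric of rank two. Its eigenvectors $(1,-1,0,\dots,0)$ and $(3,3,-1,\dots,-1)$ have the positive eigenvalues $6y-2z$ and $8y$. Thus its polar factor is $V(\frac18,-\frac18)$.

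⟨1⟩4. Q.E.D.

*Proof:* Take $W_1:=V(x_0,0)$. By induction with ⟨1⟩2 and ⟨1⟩3, every increment lies in $\mathcal K$. Thus ⟨1⟩2 applies to every iterate. ∎

## D Discussion

### D.1 Limits

The results assume exact gradients, exact Sinkhorn projections, and logits that are free parameters. Minibatch noise, truncation and input-dependent logits are not covered.

The constants are large. The theorems require smaller steps, weight decay and stabilizers than common defaults, so they give no numerical guarantee for a production run.

Theorem 4.1 is polynomial in $G$, not in $\log G$. It describes the optimizer and does not compete with assignment solvers. In Theorem 5.2 the rate $e^{-2t_k}$ is of order $k^{-2\eta_1}$, so it is exponential in training time but polynomial in the number of steps. For a nonconvex loss, we do not prove that $H_k$ converges.

### D.2 Open problems

1. *Large costs.* Can $G$ be replaced by $\log G$ in Theorem 4.1, or can AdamW visit exponentially many vertices?
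2. *The role of weight decay.* Does Adam alone solve the assignment problem in polynomially many steps?
3. *Noise.* Under minibatch noise, logits no longer move at equal speeds. Which batch sizes preserve the match between Lemmas 3.1 and 3.2?
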